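# Pessimism from a Learning Oracle: Tight Rates for Offline Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic offline policy optimization reduces to cost-sensitive classification when the classification oracle is an exact optimizer. We ask what is possible when the oracle is only a *learner*: it has an excess-risk guarantee and may return a policy outside the class. Consider $K$ actions, a learner of complexity $d$, and a comparator with pseudo-loss at most $P$. The number of logged rounds needed for excess risk $\varepsilon$ is $d\cdot\min\{KP/\varepsilon^3,\,P^2/\varepsilon^4\}$ under a worst-case guarantee, up to a factor $O(\log K)$. Under a small-loss guarantee it is $dP/\varepsilon^3$, up to constants. A second-moment guarantee recovers the usual $dP/\varepsilon^2$. One call attains each rate, and our lower bounds allow exponentially many adaptive calls. For randomized policies, we also prove the slow rates against algorithms that are not black-box.

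## 1 INTRODUCTION

In offline policy optimization (OPO), a policy must be chosen using data that another policy collected. *Pessimistic* methods compete with every policy that the data covers well, even if the rest of the class is covered poorly. Wang, Krishnamurthy and Slivkins (2023) obtain such a guarantee from one call to a supervised learning oracle. They measure coverage by the *pseudo-loss*.

Their oracle exactly minimizes empirical cost over the policy class. Supervised methods often do something else. They relax the class, optimize a surrogate, or aggregate many predictors, and they promise only small excess risk on i.i.d. data. Indeed, the experiments of Wang et al. replace exact minimization with policy gradient and linear regression. This raises a question:

*Does pessimism reduce to supervised learning, or only to empirical risk minimization?*

We show that it reduces to learning at a polynomial statistical cost, and we determine this cost. It depends on the form of the learner's guarantee. In the table, $L$ and $S$ are the first and second moments of the comparator's supervised cost, and the learner's one parameter has been tuned (Definition 1).

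| Learner's excess risk on $n$ examples | Logged rounds for excess risk $\varepsilon$ |
|---|---|
| worst-case: $\sqrt{d/n}$ | $d\cdot\min\{KP/\varepsilon^3,\ P^2/\varepsilon^4\}$ |
| small-loss: $\sqrt{Ld/n}+d/n$ | $dP/\varepsilon^3$ |
| second-moment: $\sqrt{Sd/n}+d/n$ | $dP/\varepsilon^2$ |

The last row is the familiar rate of exact-oracle methods, and all three upper bounds follow from standard tools. Our main contribution is that **the first two rows cannot be improved**, apart from a logarithm in the first. This holds even if the reduction reuses data, invents examples, calls the learner adaptively and at test time, and outputs an arbitrary policy. Thus three learners with the same worst-case rate $n^{-1/2}$ yield offline rates $N^{-1/4}$ (with many actions), $N^{-1/3}$ and $N^{-1/2}$.

We then remove the black-box restriction for randomized policies. The slow rates persist for explicit classes with efficient learners. If one-way functions exist, they persist against polynomial-time algorithms on classes where exhaustive search attains $dP/\varepsilon^2$.

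The proofs are collected in the appendix.

### 1.1 Related work

**Pessimistic OPO** goes back to Swaminathan and Joachims (2015). Jin et al. (2022) dispense with uniform overlap. Gabbianelli et al. (2024) do so with a single oracle call, sharpening the bound of Wang et al. Sakhi et al. (2024) and Ryu et al. (2025) obtain second-moment and variance bounds. These analyses assume exact optimization of an empirical objective. To our knowledge, the optimal rate given only a learner has not been studied.

**Learning reductions.** The closest earlier work is Beygelzimer and Langford (2009). They reduce OPO to binary classification with a factor $K-1$ in regret, and prove this factor optimal for per-example reductions. Their lower bound uses uniform logging, where the exponent of $\varepsilon$ is unaffected. We show that the exponent changes when only the comparator is covered, and we do not restrict the form of the reduction.

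In online learning, Lykouris et al. (2018) derive bandit regret with exponent $2/3$ from any small-loss learner, and reach $1/2$ using properties of specific learners. Our second row shows that a gap of this kind is unavoidable offline. Oracles defined by a statistical guarantee are common in regression-based contextual bandits (Simchi-Levi and Xu, 2022; Qin and Zhang, 2026), which rely on a model of the losses. We assume no such model. Cryptographic gaps in sample complexity originate with Decatur et al. (1997) and Servedio (2000).

**Borrowed techniques.** Our reductions discard large importance weights (Bottou et al., 2013) and use rejection sampling (Zadrozny et al., 2003). Our lower bound uses the freezing of low-probability actions (Allenberg et al., 2006; Lykouris et al., 2018) and the conditioning argument of Marton (1986).

## 2 PRELIMINARIES

**Offline policy optimization.** There is a context space $\mathcal X$ and a set $\mathcal A$ of at most $K$ actions. A policy maps contexts to distributions over actions. The dataset consists of $N$ independent triples $(x_i,a_i,\ell_i(a_i))$. The pair $(x_i,\ell_i)$ comes from an unknown distribution, with $\ell_i\in[0,1]^{\mathcal A}$. The action $a_i$ is drawn from a known logging policy $\mu(\cdot|x_i)$ with full support. The risk and the pseudo-loss of a policy $\pi$ are

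$$R(\pi)=\mathbb E\sum_a\pi(a|x)\ell(a),\qquad \mathrm{PL}(\pi)=\mathbb E\sum_a\frac{\pi(a|x)}{\mu(a|x)}.$$

**Known solution: an exact oracle.** A cost-sensitive classification (CSC) example is a pair $(x,c)$ with $c\in[0,1]^{\mathcal A}$. An exact oracle minimizes total cost over a class $\Pi$. With one suitably tuned call, $O(P\ln|\Pi|/\varepsilon^2)$ rounds suffice, at constant confidence, to compete with all $\pi\in\Pi$ satisfying $\mathrm{PL}(\pi)\le P$ (Gabbianelli et al., 2024, improving Wang et al., 2023).

**Our assumption: a learning oracle.** For an example $(x,c)$ and a policy $h$, write $c^s(h)=\sum_a h(a|x)\,c(a)^s$. We set $c^0(h)=1$ and $c(h)=c^1(h)$.

**Definition 1.** Fix $s\in\{0,1,2\}$ and a non-increasing function $d:(0,1]\to[1,\infty)$. An *order-$s$ learner for $\Pi$ with complexity $d$* receives $\lambda\in(0,1]$ and a list of $n\ge1$ CSC examples. It returns a policy $h$, possibly outside $\Pi$. Whenever the list is i.i.d. from some distribution, and $(x,c)$ is a fresh draw from it,

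$$\mathbb E\,c(h)\le \mathbb E\,c(\pi)+\lambda\,\mathbb E\,c^s(\pi)+\frac{d(\lambda)}{\lambda n}\qquad\text{for all }\pi\in\Pi .$$

The guarantee gets stronger as $s$ increases. For constant $d$, tuning $\lambda$ gives the three rows of the table. Non-constant $d$ covers nonparametric rates. We put $d(\lambda)=d(1)$ for $\lambda>1$. Every finite class has an order-2 learner of complexity $\max\{1,2\ln|\Pi|\}$, which enumerates the class (Lemma 1(a)).

**Definition 2.** A *reduction* receives the dataset, $\mu$, all parameters and a test context, and outputs an action. The law of this action defines its policy $\widehat\pi$. It may adaptively do the following:

- call the learner with any $\lambda$ and any list, and receive the entire output policy;
- look up $\pi_j(\cdot|x)$ for any $j$ and $x$, where $\Pi=(\pi_1,\dots,\pi_M)$.

Its *budget* $T\ge1$ is a cap on the total length of the lists plus the number of lookups. Other computation is free. The reduction is *$(\varepsilon,P)$-pessimistic* if, for every instance, class, and learner of the given order and complexity,

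$$\mathbb E\,R(\widehat\pi)\le R(\pi)+\varepsilon\qquad\text{for all }\pi\in\Pi\text{ with }\mathrm{PL}(\pi)\le P. \tag{2.1}$$

Throughout, $K\ge2$, $P\ge4$ and $0<\varepsilon\le1/64$. To treat orders 0 and 1 together, define

$$\kappa=\min\{K,\,P/\varepsilon\}\ \text{ if }s=0,\qquad \kappa=1\ \text{ if }s=1,\qquad \Lambda=1+\ln\kappa .$$

## 3 BLACK-BOX REDUCTIONS

### 3.1 Single-call implementation

Fix $\gamma\in(0,1]$. Call action $a$ *supported* at $x$ if $\mu(a|x)\ge\gamma$. Let $R_\gamma$ be the risk when unsupported actions are charged loss 1. Since $1<\gamma/\mu(a|x)$ for these actions,

$$R(h)\le R_\gamma(h)\le R(h)+\gamma\,\mathrm{PL}(h)\qquad\text{for every policy }h. \tag{3.1}$$

We build one list and return the learner's output on it.

**Orders 1 and 2.** Round $i$ gives an example with context $x_i$. A supported action $a$ costs $\gamma\,\ell_i(a_i)\mathbf 1\{a=a_i\}/\mu(a|x_i)$. An unsupported action costs $\gamma$.

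**Order 0.** Drop round $i$ if $a_i$ is unsupported. Otherwise keep it with probability $\gamma/\mu(a_i|x_i)$, with costs $a\mapsto 1-(1-\ell_i(a_i))\mathbf 1\{a=a_i\}$.

The order-0 reduction uses only *classification examples*, meaning that all actions except one have cost 1. These are ordinary importance-weighted multiclass examples.

### 3.2 Performance guarantees

**Theorem 1.** For every $\pi\in\Pi$,

$$\mathbb E\,R(\widehat\pi)-R(\pi)\le\begin{cases}\gamma\,\mathrm{PL}(\pi)+\lambda\min\{K,1/\gamma\}+\dfrac{2d(\lambda)}{\lambda\gamma N},& s=0,\\[2mm] \gamma\,\mathrm{PL}(\pi)+\lambda+\dfrac{d(\lambda)}{\lambda\gamma N},& s=1,\\[2mm] 2\gamma\,\mathrm{PL}(\pi)+\dfrac{d(1)}{\gamma N},& s=2,\ \lambda=1.\end{cases}$$

For suitable $\gamma$ and $\lambda$, the reduction is $(\varepsilon,P)$-pessimistic with

$$N=O\!\left(\frac{\kappa P}{\varepsilon^3}\; d\Big(\frac{\varepsilon}{9\kappa}\Big)\right)\ \text{ if }s\in\{0,1\},\qquad N=O\!\left(\frac{P\,d(1)}{\varepsilon^2}\right)\ \text{ if }s=2 .$$

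### 3.3 Matching lower bounds

Our main result is that further calls do not help.

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Fix $s\in\{0,1\}$ and any complexity $d$. Every $(\varepsilon,P)$-pessimistic reduction with budget

$$T\le\frac{\varepsilon}{8}\exp\Big(\frac{d(1)}{128\Lambda}\Big)\qquad\text{needs}\qquad N>\frac{\kappa P}{C_0\,\Lambda\,\varepsilon^3}\; d\Big(\frac{C_0\,\varepsilon}{\kappa}\Big).$$

This holds even if $\Pi$ consists of deterministic policies, $\ln|\Pi|\le d(1)$, the context distribution is known, and the comparator is optimal among all policies.

To see where the rate comes from, consider a hidden policy that leaves a default action on about an $\varepsilon$ fraction of contexts. There it plays one of about $\kappa$ rare actions, each logged with probability about $\varepsilon/P$. Roughly $N\kappa\varepsilon/P$ rounds show a rare action. Each such round moves the posterior of the hidden policy, at one context, by about $\varepsilon/\kappa$. The squares of these shifts sum to about $N\varepsilon^3/(\kappa P)$.

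We equip the learner with a regularized lookup table that can fit shifts of total squared size about $d/\Lambda$. While the posterior shifts are smaller than this, the table does nearly as well as the hidden policy on every list the reduction can find. The learner then meets its guarantee without revealing anything about the hidden policy.

**Remark 1.** Some cap on $T$ is necessary, since enumerating $\Pi$ implements an order-2 learner. It also matters that the learner may leave $\Pi$. A proper learner run on the empirical distribution is an approximate empirical minimizer, as in Pitt and Valiant (1988).

**Remark 2.** An order-0 learner needs about $n(\varepsilon)=d(\varepsilon)/\varepsilon^2$ examples to reach excess risk $O(\varepsilon)$. When $K\ge P/\varepsilon$, Theorems 1 and 2 give offline sample complexity $n(\Theta(\varepsilon^2/P))$, up to a factor $O(\Lambda)$. So black-box pessimism halves the exponent of any polynomial learning curve $n^{-\alpha}$ with $\alpha\le1/2$.

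## 4 BEYOND BLACK BOXES

The learner in Theorem 2 withholds information by design. For randomized policies, the same rates arise with learners based on gradient descent, even when the OPO algorithm knows the class.

**Theorem 3.** Fix $s\in\{0,1\}$ and an integer $d\ge2$. Let $k=\lceil\ln(\kappa/\varepsilon)\rceil$, and suppose $k\le1/(128\varepsilon)$. There are a logging policy and an explicit class $\Pi$ of randomized policies, on at most $K$ actions, such that:

- every $\pi\in\Pi$ has $\mathrm{PL}(\pi)\le P$;
- $\Pi$ has a polynomial-time order-$s$ learner with constant complexity $d$. For $s=0$, its guarantee is for distributions over classification examples.

Moreover, the following hold with $N_0=\Omega\big(d\kappa P/(k^3\varepsilon^3)\big)$.

(a) No algorithm achieves (2.1) for all data distributions with $N\le N_0$ rounds.

(b) Suppose that one-way functions secure against polynomial-size circuits exist, and that $P,1/\varepsilon\le\mathrm{poly}(d)$. Then there is a subclass $\Pi'\subseteq\Pi$ of efficiently computable policies, with $\ln|\Pi'|\le d$, for which (a) holds against every $\mathrm{poly}(d)$-time algorithm once $d$ is large enough.

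The order-0 reduction submits only classification examples, so Theorem 1 matches these bounds up to a factor $O(k^3)$.

The class in (a) even has an efficient exact oracle. Hence the term $\ln|\Pi|$ in exact-oracle guarantees of order $P\ln|\Pi|/\varepsilon^2$ cannot be replaced by the supervised complexity of $\Pi$. In (b), enumeration succeeds with $O(dP/\varepsilon^2)$ rounds, so the barrier there is computational.

## 5 DISCUSSION

A supervised method can have the optimal worst-case rate and still be a poor oracle for pessimism. Importance weighting produces costs that are usually tiny and occasionally large. A second-moment guarantee takes full advantage of this structure. A small-loss guarantee takes partial advantage, and a reduction cannot efficiently make up the difference. When an exact oracle is replaced by a learner, the second-moment guarantee is the one to look for.

**Limitations.** Our lower bounds are worst-case constructions, and we report no experiments. The upper bounds hold in expectation and tune $\gamma$ to $P$. A factor $\Lambda$ separates Theorems 1 and 2 at order 0. In two cases we have only the black-box lower bound: for deterministic policies, and for the factor $\kappa$ when the learner handles all CSC examples.

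# APPENDIX

## A Theoretical analysis

We use three known regret bounds. Each holds for every sequence of inputs.

**Lemma 1.** Let $\eta>0$, and let $v$ be any point of the probability simplex.

(a) *Prod* (Cesa-Bianchi et al., 2007, Lemma 2). Suppose $M$ experts have losses $z_t(j)\in[0,1]$, and $\eta\le1/2$. In round $t$, weight expert $j$ in proportion to $\prod_{i<t}(1-\eta z_i(j))$. For every $j$, the total loss is at most $\sum_t\big(z_t(j)+\eta z_t(j)^2\big)+(\ln M)/\eta$.

(b) *Follow the regularized leader* (Shalev-Shwartz, 2012, Theorem 2.11). Suppose the regularizer $\Psi\ge0$ is $(1/\eta)$-strongly convex for a norm $\|\cdot\|$. The iterates satisfy $\sum_t\langle g_t,w_t-v\rangle\le\Psi(v)+\eta\sum_t\|g_t\|_*^2$.

(c) *Projected gradient descent* (Zinkevich, 2003). With step size $\eta$, the iterates satisfy $\sum_t\langle g_t,w_t-v\rangle\le\|v-w_1\|_2^2/(2\eta)+(\eta/2)\sum_t\|g_t\|_2^2$.

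All learners that we construct come from online algorithms. Such an algorithm chooses a policy $h_t$ based on the first $t-1$ examples. Write

$$L_t=\sum_{i\le t}c_i(h_i),\qquad C_t(u)=\sum_{i\le t}\big(c_i(u)+\lambda\,c_i^s(u)\big).$$

Suppose that, on every list and for every $\pi\in\Pi$,

$$L_n\le C_n(\pi)+d(\lambda)/\lambda. \tag{A.1}$$

Then returning $\frac1n\sum_t h_t$ gives an order-$s$ learner with complexity $d$. Indeed, on an i.i.d. list this policy has expected cost $\mathbb E L_n/n$.

### A.1 A regularized lookup table

**Lemma 2.** Fix $\lambda\in(0,1]$, $\eta=\lambda/8$, $\Lambda\ge1$, and a distribution $\nu$ on $\mathcal A$. Suppose either $s=0$ and $|\mathcal A|\le e^\Lambda$, or $s=1$ and $|\mathcal A|=2$. There is a deterministic online algorithm, Table, such that on every list and for every policy $u$,

$$(1+\eta)L_n\le C_n(u)+\frac\Lambda\eta\sum_{x}\big(\|u(\cdot|x)-\nu\|_1-\eta\big)_+^2 .$$

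*Proof.* Table runs a separate copy of one procedure at each context. Both sides of the inequality are sums over contexts, so we may consider a single context and regard $u$ as a distribution on $\mathcal A$.

Let $D=(\|u-\nu\|_1-\eta)_+$. Choose $v$ on the segment from $u$ to $\nu$ with $\|v-\nu\|_1=D$. Then $\|v-u\|_1\le\eta$. As $u$ and $v$ are both distributions, $\|v-u\|_\infty\le\eta/2$, and $\langle c,v-u\rangle\le\eta/2$ for all $c\in[0,1]^{\mathcal A}$.

*Order 0.* Let $p=1+1/(2\Lambda)$, whose dual exponent is $r=2\Lambda+1$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$. Hence $\Psi(w)=(\Lambda/\eta)\|w-\nu\|_p^2$ is $(1/\eta)$-strongly convex. Also $\|c_t\|_r^2\le|\mathcal A|^{2/r}\le e$. Lemma 1(b) gives

$$L_n\le\sum_t\langle c_t,u\rangle+(e+\tfrac12)\eta n+\Lambda D^2/\eta .$$

Add the inequality $\eta L_n\le\eta n$, and use $(e+\frac32)\eta\le\lambda$.

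*Order 1.* Run projected gradient descent from $w_1=\nu$, with step size $\eta$, on the vectors $g_t(a)=c_t(a)\mathbf 1\{w_t(a)>\eta\}$. Play action $a$ with probability proportional to $(w_t(a)-\eta)_+$. We have

$$\|g_t\|_2^2\le\|g_t\|_1,\qquad \langle g_t,v\rangle\le\langle c_t,u\rangle+\tfrac\eta2\|g_t\|_1 .$$

Lemma 1(c) therefore yields

$$\sum_{t,a}c_t(a)\,(w_t(a)-\eta)_+=\sum_t\big(\langle g_t,w_t\rangle-\eta\|g_t\|_1\big)\le\sum_t\langle c_t,u\rangle+\frac{D^2}{2\eta}.$$

The normalizer $\sum_a(w_t(a)-\eta)_+$ is at least $1-2\eta$, so the left side is at least $(1-2\eta)L_n$. Finally, $\eta\le1/8$ gives $(1+\eta)/(1-2\eta)\le1+4\eta\le\min\{1+\lambda,2\}$. ∎

### A.2 Proof of Theorem 1

By (3.1), it suffices to bound $\mathbb E R_\gamma(\widehat\pi)-R_\gamma(\pi)$ and add $\gamma\,\mathrm{PL}(\pi)$.

*Orders 1 and 2.* The $N$ examples are i.i.d. with costs in $[0,1]$. Every fixed policy $h$ has $\mathbb E\,c(h)=\gamma R_\gamma(h)\le\gamma$. Also $\mathbb E[c(a)^2\mid x]\le\gamma^2/\mu(a|x)$ for every action, so $\mathbb E\,c^2(\pi)\le\gamma^2\,\mathrm{PL}(\pi)$. Substitute into Definition 1 and divide by $\gamma$.

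*Order 0.* A round is kept with probability

$$Z=\gamma\,\mathbb E[\text{number of supported actions}]\le\gamma\min\{K,1/\gamma\}.$$

If $Z=0$, then $R_\gamma\equiv1$ and we are done. Otherwise, condition on the number $n$ of kept rounds. The kept examples are i.i.d. from a distribution under which

$$\mathbb E\,c(h)=1-\frac\gamma Z\big(1-R_\gamma(h)\big).$$

The learner's expected excess cost is at most $\lambda+2d(\lambda)/(\lambda(n+1))$. This bound also covers $n=0$, when we output an arbitrary policy. Since $n$ is binomial, $\mathbb E[1/(n+1)]\le1/(NZ)$. Multiplying by $Z/\gamma$ proves the claim.

*Sample sizes.* Take $\gamma=\varepsilon/(3P)$. For $s\in\{0,1\}$, take $\lambda=\varepsilon/(9\kappa)$. Each of the three terms is then at most $\varepsilon/3$ once $N\ge162\,\kappa P\,d(\lambda)/\varepsilon^3$. For $s=2$, it suffices that $N\ge9P\,d(1)/\varepsilon^2$. ∎

### A.3 Proof of Theorem 2

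We show that $C_0=2^{24}$ works. Fix a reduction with budget $T$, and suppose $N$ is at most the stated bound. Define

$$J=\begin{cases}\min\{K-1,\lfloor P/(32\varepsilon)\rfloor\},&s=0,\\ 1,&s=1,\end{cases}\qquad \theta=\frac{4\varepsilon}J,\qquad \mu_0=\frac{16\varepsilon}P,$$

$$Q=\exp\Big(\frac{d(1)}{128\Lambda}\Big),\qquad M=\lceil Q\rceil,\qquad n_0=\frac{d(16\theta)}{512\,\Lambda\,\theta^2}.$$

Then $J\ge\max\{1,\kappa/64\}$, $\theta\le1/16$ and $J\mu_0\le1/2$. If $s=0$, then also $J+1\le\kappa\le e^\Lambda$. The budget condition reads $1\le T\le\varepsilon Q/8$. Thus $Q\ge512$, and

$$\ln(M+1)\le2\ln Q\le d(\lambda)/64\qquad\text{for all }\lambda. \tag{A.2}$$

Since $16\theta\le2^{12}\varepsilon/\kappa$, the assumed bound on $N$ implies $N\le JP\,d(16\theta)/(2^{18}\Lambda\varepsilon^3)$. This is equivalent to

$$NJ\mu_0\le n_0/2. \tag{A.3}$$

**Step 1: a random instance.** Contexts are uniform on a finite set $\mathcal X$. The actions are a default $0$ and *rare* actions $1,\dots,J$. The logging policy gives probability $\mu_0$ to each rare action. Let $\nu$ give mass $\theta$ to each rare action and mass $1-4\varepsilon$ to the default.

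Draw deterministic policies $\pi^\star,\phi_1,\dots,\phi_M$, choosing all their values independently from $\nu$. Draw an independent uniform index $I\in[M]$. The class $\Pi$ is $(\phi_1,\dots,\phi_M)$ with its $I$-th entry replaced by $\pi^\star$.

The default action always has loss $1/2$. A rare action $a$ has loss 0 at $x$ if $\pi^\star(x)=a$. Otherwise its loss is an independent Bernoulli variable with mean $1/(2(1-\theta))$. Thus $\pi^\star$ is optimal among all policies. On average over $\pi^\star$, every fixed action has mean loss $1/2$, whereas

$$\mathbb E R(\pi^\star)=1/2-2\varepsilon .$$

Let $F$ be the fraction of contexts at which $\pi^\star$ plays a rare action. If $F\le8\varepsilon$, then $\mathrm{PL}(\pi^\star)\le2+8\varepsilon/\mu_0\le P$. Choose $|\mathcal X|$ so large that each of the following events has probability at most $\varepsilon/8$:

- $F>8\varepsilon$;
- the $N$ logged contexts and the test context are not all distinct.

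**Step 2: the learner.** Given $\lambda$, let $\eta=\lambda/8$. Let Pub be Prod with rate $\eta$ over $M+1$ experts, namely Table and $\phi_1,\dots,\phi_M$. Pub does not depend on $\pi^\star$ or $I$. By Lemma 1(a), Lemma 2 and (A.2), every list satisfies

$$L_t^{\rm Pub}\le C_t(\phi_j)+\frac{d(\lambda)}{8\lambda}\qquad\text{for all }j, \tag{A.4}$$

$$L_t^{\rm Pub}\le C_t(u)+\frac{d(\lambda)}{8\lambda}+\frac{8\Lambda}\lambda\sum_x\big(\|u(\cdot|x)-\nu\|_1-\eta\big)_+^2\qquad\text{for all policies }u. \tag{A.5}$$

Say that a policy $\pi$ *raises an alarm* on a list of length $t$ if

$$L_t^{\rm Pub}>C_t(\pi)+\frac{d(\lambda)}{2\lambda}.$$

The actual online algorithm follows Pub through the first prefix on which $\pi^\star$ raises an alarm. After that, it runs a fresh copy of Prod over $\Pi$ with rate $\eta$.

We check (A.1). In the first phase, $L_t-C_t(\pi^\star)\le d(\lambda)/(2\lambda)+1$, and (A.4) handles the other members of $\Pi$. The second phase adds at most $d(\lambda)/(8\lambda)$ for each member. Since $d(\lambda)\ge128\ln512$, the total is at most $d(\lambda)/\lambda$. So every realization of the instance has a valid order-$s$ learner with complexity $d$.

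**Step 3: the posterior.** Call the dataset *regular* if its contexts are distinct and at most $n_0$ rounds show a rare action. By (A.3) and a Chernoff bound, the second condition fails with probability at most $e^{-n_0/6}$. As $n_0\ge d(1)/(2\Lambda)$, this is at most $1/Q\le\varepsilon/8$. Hence the dataset is irregular with probability at most $\varepsilon/4$.

Condition on a regular dataset. The values $\pi^\star(x)$ remain independent. Denote their laws by $q_x$. We have $q_x=\nu$ unless a rare action $a$ was logged at $x$.

In that case, the two possible observed losses each had prior probability $1/2$. After loss 1, the posterior is $\nu$ conditioned to avoid $a$, which is at $\ell_1$-distance $2\theta$ from $\nu$. The two posteriors average to $\nu$, so the distance after loss 0 is also $2\theta$. It follows that, for every $\lambda$,

$$\sum_x\big(\|q_x-\nu\|_1-\eta\big)_+^2\le\frac{d(\lambda)}{128\Lambda}. \tag{A.6}$$

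Indeed, if $\lambda\ge16\theta$, then $\eta\ge2\theta$ and the sum vanishes. Otherwise the sum is at most $4\theta^2n_0=d(16\theta)/(128\Lambda)$, and $d$ is non-increasing.

**Step 4: alarms are unlikely.** Fix a regular dataset, the policies $\phi_j$, a value of $\lambda$, and any list, of length $t$. Let $\alpha$ be the posterior probability that $\pi^\star$ raises an alarm on this list. We claim that $\alpha\le1/Q$.

Suppose $\alpha>0$. Let $u(\cdot|x)$ be the law of $\pi^\star(x)$ conditioned on the alarm. The function $C_t$ is affine in the policy, and $L^{\rm Pub}_t$ does not depend on $\pi^\star$. Therefore $u$ also raises an alarm.

The conditioned law of $\pi^\star$ has relative entropy $\ln(1/\alpha)$ with respect to the product measure $\bigotimes_xq_x$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Pinsker's inequality now gives

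$$\sum_x\|u(\cdot|x)-q_x\|_1^2\le2\ln(1/\alpha).$$

Combining this with (A.6), the triangle inequality and $(y+z)^2\le2y^2+2z^2$, we get

$$\sum_x\big(\|u(\cdot|x)-\nu\|_1-\eta\big)_+^2\le4\ln(1/\alpha)+\frac{d(\lambda)}{64\Lambda}.$$

Since $u$ raises an alarm, (A.5) implies

$$\frac{d(\lambda)}2<\frac{d(\lambda)}8+32\Lambda\ln(1/\alpha)+\frac{d(\lambda)}8 .$$

Thus $\ln(1/\alpha)>d(\lambda)/(128\Lambda)\ge\ln Q$, as claimed.

**Step 5: adaptive calls.** Define an *ideal run* of the reduction, using the same dataset, test context and random coins as the real run. In the ideal run, calls are answered with the averaged output of Pub, and lookups at index $j$ are answered with $\phi_j$.

The ideal run is a function of the dataset, the test context, the coins and the $\phi_j$. Given all these, $I$ is uniform and $\pi^\star$ has its posterior law given the dataset. By induction over the queries, the two runs coincide unless the ideal run does one of the following:

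- it looks up index $I$;
- it submits a list with a prefix on which $\pi^\star$ raises an alarm.

The first event has probability at most $T/M\le\varepsilon/8$. The submitted lists have at most $T$ nonempty prefixes in total. So, by Step 4, the second event has probability at most $T/Q\le\varepsilon/8$ given a regular dataset. Including irregular datasets, the runs differ with probability at most $\varepsilon/2$.

If the test context was not logged, the action of the ideal run has conditional mean loss exactly $1/2$. Averaging over the random instance therefore gives

$$\mathbb E\big[R(\widehat\pi)-R(\pi^\star)\big]\ge\Big(\frac12-\frac\varepsilon8-\frac\varepsilon2\Big)-\Big(\frac12-2\varepsilon\Big)=\frac{11\varepsilon}8 .$$

Instances with $F>8\varepsilon$ contribute at most $\varepsilon/8$ to this average. Hence some instance has $\mathrm{PL}(\pi^\star)\le P$ and expected excess risk greater than $\varepsilon$. Finally, $\ln|\Pi|\le d(1)$ by (A.2). ∎

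### A.4 Proof of Theorem 3

We show that $N_0=2^{-36}d\kappa P/(k^3\varepsilon^3)$ works. Define

$$b=\frac1{8k},\qquad f=64k\varepsilon\le\frac12,\qquad \mu_0=\frac{2f}P .$$

**The class.** The actions are a default $0$, *risky* actions $1,\dots,J$, and a *twin* $\bar a$ for each risky action $a$. There are two cases.

- If $s=1$ or $K=2$, take $J=1$ and identify the twin with the default. This leaves two actions.
- Otherwise, take $J=\min\{\lfloor(K-1)/2\rfloor,\lfloor P/(8f)\rfloor\}\ge1$.

In both cases, $\kappa/(2^{10}k)\le J\le\kappa$ and $2J\mu_0\le1/2$. Contexts are uniform on $[m]$, where

$$m=\lfloor dJ/(8f^2)\rfloor\ge dJ/(16f^2).$$

The logging policy gives probability $\mu_0$ to each non-default action.

For $\sigma\in\{\pm1\}^{m\times J}$, the policy $\pi_\sigma$ plays the default with probability $1-f$. Otherwise it draws $a\in[J]$ uniformly, and plays $a$ if $\sigma_{x,a}=1$ and $\bar a$ if not. Let $\Pi$ consist of all the $\pi_\sigma$. Each has $\mathrm{PL}(\pi_\sigma)\le2+f/\mu_0\le P$. An exact oracle simply chooses each sign separately.

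**The learner.** Let $\nu$ be the average of $\pi_\sigma(\cdot|x)$ over $\sigma$. For all $\sigma$ and $x$,

$$\|\pi_\sigma(\cdot|x)-\nu\|_1=f,\qquad\|\pi_\sigma(\cdot|x)-\nu\|_2^2=f^2/(2J).$$

With two actions, the order-1 case of Lemma 2 gives $L_n\le C_n(\pi_\sigma)+8mf^2/\lambda$. This implies (A.1) for order 1, and hence also for order 0.

In the other case, run projected gradient descent separately at each context, starting from $\nu$, with step size $\lambda$ and $g_t=c_t-\mathbf 1$. Subtracting the all-ones vector does not change regret. On classification examples, $\|g_t\|_2\le1$. Lemma 1(c) gives $L_n\le C_n(\pi_\sigma)+mf^2/(4J\lambda)$, which again implies (A.1).

**Part (a).** Draw $\sigma$ uniformly. The default and the twins always have loss $(1-b)/2$. Risky action $a$ has an independent Bernoulli loss with mean $1/2-b\sigma_{x,a}$. Its advantage over the default is therefore $b(\sigma_{x,a}-1/2)$. The expected advantage of $\pi_\sigma$ is $fb/4=2\varepsilon$.

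The signs remain independent given the data. Each observation of the pair $(x,a)$ multiplies the posterior odds of $\sigma_{x,a}=1$ by at most $(1+2b)/(1-2b)\le e^{5b}$. After fewer than $k$ observations, these odds are below $e^{5/8}<3$. The posterior mean of $\sigma_{x,a}$ is then below $1/2$, so action $a$ has negative posterior advantage at $x$.

An algorithm can thus gain only if some risky action was observed at least $k$ times at the test context. Even then it gains at most $b/2$. Now

$$\frac{mk}{e^2\mu_0}\ge\frac{dJP}{2^{26}k^2\varepsilon^3}\ge N_0\ge N .$$

So that event has probability at most

$$J\Big(\frac{eN\mu_0}{mk}\Big)^k\le Je^{-k}\le\varepsilon .$$

The algorithm's expected advantage is at most $b\varepsilon/2\le\varepsilon/2$. Therefore

$$\mathbb E\big[R(\widehat\pi)-R(\pi_\sigma)\big]\ge3\varepsilon/2, \tag{A.7}$$

and (2.1) fails for some $\sigma$.

**Part (b).** Here $mJ$ and $N$ are polynomial in $d$. By Håstad et al. (1999), there is a polynomial-time generator $G:\{0,1\}^d\to\{\pm1\}^{m\times J}$ whose output no polynomial-size circuit distinguishes from uniform with non-negligible advantage. Let

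$$\Pi'=\{\pi_{G(z)}:z\in\{0,1\}^d\}.$$

Then $\ln|\Pi'|\le d$, and the learner for $\Pi$ is also a learner for $\Pi'$.

Suppose a polynomial-time algorithm achieves (2.1) for $\Pi'$, with $N\le N_0$, for infinitely many $d$. We build a distinguisher. Given $\sigma$, it simulates the dataset from part (a) and a fresh pair $(x,\ell)$. It obtains the algorithm's action $a$ at $x$, and draws $a'\sim\pi_\sigma(\cdot|x)$. It accepts with probability $(1+\ell(a)-\ell(a'))/2$. A polynomial-size circuit can do this with negligible rounding error.

For $\sigma=G(z)$, the acceptance probability is at most $1/2+\varepsilon/2$. For uniform $\sigma$, it is at least $1/2+3\varepsilon/4$, by (A.7). The gap $\varepsilon/4$ is at least $1/\mathrm{poly}(d)$, which contradicts the security of $G$. ∎
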